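# A One-Step Drift Proof of the Delay-Aware Cross-Layer Theorem for Multi-hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Xiong, Li, Eryilmaz and Ekici that their delay-aware cross-layer policy is loop-free, is stable, and comes arbitrarily close to the maximum network utility. We keep the setting of their proof: the scheduler uses the limiting link rates of a virtual back-pressure network, admissions have bounded second moments, and the virtual prices are ergodic, with means that decrease along the net flow. We add to each queue its share of the upstream tokens, subtract its own tokens, and include a standard Poisson-equation term at the sources. Apart from dummy packets, the resulting quantity has a constant negative drift. Stability then follows queue by queue from a one-slot computation, which replaces the original multi-slot Lyapunov analysis. The argument also accounts for the dependence of admissions on prices. Two small examples show that neither the use of limiting rates nor the monotonicity assumption can simply be dropped.

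## I. Introduction

A multi-hop network must share its capacity efficiently without keeping packets waiting for long. The back-pressure policy of Tassiulas and Ephremides [2] achieves the largest possible throughput. Its extensions with flow control (e.g. [3]–[5]; see also [6]) approach the maximum of a concave utility. However, these policies may build long queues and send packets around loops.

Xiong, Li, Eryilmaz and Ekici [1] address this by running back-pressure on counters only. Real packets follow the net link rates of this virtual network and are served by token regulators, in the spirit of [7]. Their main theorem states that the policy is loop-free, stable and nearly optimal. It is proved for the limiting link rates, under a monotonicity assumption on the mean prices. Most of the proof is a multi-slot drift analysis of the real queues.

In this paper we give a shorter, self-contained proof in the same setting. Our contributions are the following.

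- We observe that the token counters themselves correct the queue length to a process with constant drift. One slot and one queue are then enough to prove stability.
- We include the correlation between admissions and backlogs, which the original drift computation leaves untreated. We also allow unequal link capacities.
- We show by example that the conclusion can fail if running averages replace the limiting rates, or if monotonicity is deleted and the initial prices are arbitrary.

We know of no other proof of the theorem besides [1]. The closest related policy is that of Athanasopoulou et al. [8], whose stability result also fixes the splitting probabilities at their limits and rests on fluid models. Our Lyapunov function has the form $q(q+2H)$ used by Grosof, Hong and Harchol-Balter [9] for a single Markov-modulated queue. They trace the correction $H$ to Falin and Falin [10]; see [11] for countable modulating chains. What we add is the explicit correction by token counts, which decouples this network.

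Section II describes the model, and Section III explains the idea of the proof. Section IV treats routing and scheduling and derives the theorem. Section V gives the examples, and Section VI concludes.

## II. System Model and Objective

Time is slotted, and the network is a finite connected graph $(\mathcal N,\mathcal L)$. A link $(i,j)$ carries at most $c_{ij}$ packets per slot, shared between its directions $\langle i,j\rangle$ and $\langle j,i\rangle$. Commodities are indexed by their destinations $d\in\mathcal D$.

We write $x=(x_i^d)$ for admission rates, with $x_i^d=0$ unless $(i,d)$ is a source-destination pair, and $r=(r_{ij}^d)$ for link rates. The net outflow at a node $i\ne d$ is
$$(\operatorname{div}r)_i^d=\sum_j r_{ij}^d-\sum_k r_{ki}^d .$$
The network utility is $U(x)=\sum_{s,d}U_{sd}(x_s^d)$, summed over source-destination pairs.

**Assumption 1.** Each $U_{sd}$ is increasing, strictly concave and twice differentiable on $(0,\infty)$. It is extended to $0$ by continuity, with the value $-\infty$ allowed.

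Throughout, $\|\cdot\|$ is the Euclidean norm, $\Delta Y=Y[t+1]-Y[t]$, and $\mathbb E_t$ is expectation given the history up to the start of slot $t$. Queues and counters start from arbitrary fixed nonnegative values. The letter $C$ denotes constants that depend on neither the time nor the current state.

### A. Objective

**Definition 1** (Feasibility). A nonnegative pair $(x,r)$ is *feasible for $c$* if
$$\sum_d(r_{ij}^d+r_{ji}^d)\le c_{ij}\quad\text{for all }(i,j)\in\mathcal L,\qquad x\le\operatorname{div}r .$$

Let $(x^*,r^*)$ maximize $U(x)$ over the pairs feasible for $c$. Strict concavity makes $x^*$ unique.

**Definition 2** (Stability). A queue or price $Q$ is *stable* if $\sum_{t<T}\mathbb E\,Q[t]=O(T)$.

The objective is to approach $x^*$ with stable queues and loop-free routes.

### B. Background

Fix $K>0$, $X_{\max}>0$, and margins $0<\epsilon_{ij}<c_{ij}$. The virtual network has capacities $\tilde c=c-\epsilon$ and keeps a price $P_i^d$ for each node and commodity, with $P_d^d=0$.

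---

**Discrete-Time Back-Pressure (DTBP)**

- **Rate control.** Given the past, the law of the vector $X[t]$ of admitted packets depends only on $P[t]$. Its mean is $\chi(P[t])$, where for each source-destination pair
$$\chi_s^d(P)=\operatorname*{argmax}_{0\le y\le X_{\max}}\{KU_{sd}(y)-P_s^d\,y\}.$$
As is customary, $\mathbb E_t\|X[t]\|^2\le\sigma^2$ for a fixed $\sigma$.
- **Routing.** Each link $(i,j)$ picks a commodity maximizing $|P_i^d-P_j^d|$, breaking ties uniformly. If this difference is nonzero, the link moves $\tilde c_{ij}$ units from the higher price to the lower. The amounts moved form the vector $R[t]$.
- **Prices.** For $i\ne d$,
$$P_i^d[t+1]=\Big(P_i^d[t]-\sum_jR_{ij}^d[t]\Big)^++X_i^d[t]+\sum_kR_{ki}^d[t].\tag{1}$$

---

*Remark.* The mean $\chi_s^d(P)$ is $(U_{sd}')^{-1}(P_s^d/K)$ clipped to $[0,X_{\max}]$, as in [1].

## III. Proof Framework

### A. Difficulties in the direct approach

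The scheduler offers each real queue, on average, $\delta$ more service than traffic. Even so, a long queue may tend to grow in a particular slot. Its token counter may be refilling, an upstream link may transmit, or a low price may raise the admissions.

The proof in [1] averages out the first two effects. It bounds the tokens, compares departures with token rates over a window of length of order $1/\delta$, and expands the sum of all squared queues over that window. It then invokes a multi-slot stability criterion. The admissions enter through their unconditional mean, so the third effect calls for a further argument.

### B. Proposed correction

We instead count packets before they move. Every upstream token will become a transmission, since an empty queue sends dummy packets. Every token of the queue itself will become a unit of service. For a queue $Q$ that receives a share $p$ of the traffic entering its node, we therefore put
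$$H=p\,(\text{tokens on incoming links}+h)-(\text{own tokens}),$$
where $h$ measures the expected future admissions in excess of their mean. All three effects cancel in $Q+H$, so no window is needed. For admissions that are independent of the past and have constant mean, one simply takes $h=0$.

## IV. Delay-Aware Routing and Scheduling

In this section we construct the routes, prove that the scheduler is stable, and combine the two results.

### A. Route construction

**Steady state of DTBP.** The prices form a Markov chain on the countable set of states reachable from $P[0]$.

**Assumption 2.**

(a) The chain is ergodic, in the sense that for some state $o$ the mean of $\tau=\min\{t\ge1:P[t]=o\}$ is bounded on bounded sets of starting states. From now on $x$, $r$ and $\bar P$ denote the stationary means of $X$, $R$ and $P$.

(b) If $r_{ij}^d>r_{ji}^d$, then $\bar P_i^d>\bar P_j^d$.

*Remark.* Part (b) is the monotonicity condition in Assumption 2 of [1]. For rational $\epsilon$, bounded sets contain finitely many states, so (a) follows from the positive recurrence that [1] takes from the literature. For irrational $\epsilon$, the uniformity in (a) is part of our hypothesis. Rational margins suffice for approaching the optimum.

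The first lemma collects standard facts about DTBP [4]–[6], for which [1] relies on citations.

**Lemma 1.** Under Assumptions 1 and 2(a), the following hold.

(i) There are $b,\eta>0$ such that
$$\mathbb E_t\,\Delta\|P\|^2\le 2b-2\eta\|P[t]\|.\tag{2}$$
Consequently,
$$\mathbb E\|P[T]\|^2+\sum_{t<T}\mathbb E\|P[t]\|=O(T).\tag{3}$$

(ii) The pair $(x,r)$ is feasible for $\tilde c$.

(iii) Let $\theta=\max\epsilon_{ij}/c_{ij}$. If $X_{\max}\ge\max_{s,d}x_s^{*d}$, then $U(x)\ge U((1-\theta)x^*)-B/K$, where $B$ depends only on the network and $\sigma$.

*Proof.* See Appendix A. ∎

The second lemma supplies $h$. It is an instance of the Lyapunov bound for Poisson's equation of Glynn and Meyn [12], and we prove it directly.

**Lemma 2.** Under Assumptions 1 and 2(a), for each commodity $d$ and node $n\ne d$ there is a function $h$ with $|h(P)|\le C(1+\|P\|)$ and
$$\mathbb E_t\big[X_n^d[t]+\Delta h(P)\big]=x_n^d.\tag{4}$$

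*Proof.* See Appendix B. ∎

**Loop-free routes.** By the ergodic theorem, the running net rates
$$\hat R_{ij}^d[t]=\frac1t\Big(\sum_{u<t}\big(R_{ij}^d[u]-R_{ji}^d[u]\big)\Big)^+$$
converge to $\hat r_{ij}^d=(r_{ij}^d-r_{ji}^d)^+$. Commodity $d$ is routed on $\hat{\mathcal L}^d=\{\langle i,j\rangle:\hat r_{ij}^d>0\}$. The next argument is that of [1].

**Proposition 1.** Under Assumptions 1 and 2, the pair $(x,\hat r)$ is feasible for $\tilde c$, and no $\hat{\mathcal L}^d$ contains a directed cycle.

*Proof.* We have $0\le\hat r\le r$ and $\hat r_{ij}^d-\hat r_{ji}^d=r_{ij}^d-r_{ji}^d$. Thus $\operatorname{div}\hat r=\operatorname{div}r$, and Lemma 1(ii) gives feasibility. A cycle is impossible because $\bar P^d$ strictly decreases along each link of $\hat{\mathcal L}^d$. ∎

*Remark.* By feasibility, every node $n\ne d$ with an incoming link or with $x_n^d>0$ has an outgoing link, so all routes end at $d$. A source without an outgoing link admits nothing in steady state and is switched off in the real network.

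### B. Scheduler

**Definition 3** (Regulated scheduler [1]). Fix $\delta>0$. Each $\langle n,j\rangle\in\hat{\mathcal L}^d$ has a queue $Q_{nj}^d$ and a token counter $m_{nj}^d$, and transmits $D_{nj}^d[t]$ packets in slot $t$. Quantities indexed by other links are zero.

- **Arrival splitting.** Each of the $X_n^d[t]+\sum_kD_{kn}^d[t]$ packets entering node $n\neq d$ joins $Q_{nj}^d$ with probability $p_{nj}^d=\hat r_{nj}^d/\sum_i\hat r_{ni}^d$. Let $A_{nj}^d[t]$ be the number that do.
- **Token generation.** In each slot the counter receives its share of the mean traffic entering $n$, plus $\delta$:
$$S_{nj}^d=p_{nj}^d\Big(x_n^d+\sum_kS_{kn}^d\Big)+\delta.\tag{5}$$
Since $\hat{\mathcal L}^d$ is acyclic, this determines $S$ recursively.
- **Service.** Each link $(n,j)$ selects its largest counter, over all commodities and both directions. If that counter exceeds $c_{nj}$, its queue transmits $c_{nj}$ packets, padded with dummy packets if necessary. The other queues of the link transmit nothing.

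Suppressing indices, the dynamics are
$$Q[t+1]=(Q[t]-D[t])^++A[t],\qquad \Delta m=S-D[t].\tag{6}$$

As in [1], $\delta$ must be small enough for the token rates to fit the links:
$$\sum_d(S_{ij}^d+S_{ji}^d)\le c_{ij}\quad\text{for all }(i,j)\in\mathcal L.\tag{7}$$

**Lemma 3.** Under Assumptions 1 and 2, condition (7) holds whenever $\delta\le\min\epsilon_{ij}/(|\mathcal D||\mathcal L|)$.

*Proof.* Feasibility gives $p_{nj}^d(x_n^d+\sum_k\hat r_{kn}^d)\le\hat r_{nj}^d$. By induction along the routes, the solution of (5) with $\delta=0$ is therefore at most $\hat r$.

By linearity, the term $\delta$ adds one stream of rate $\delta$ starting on each link of $\hat{\mathcal L}^d$ and split in the proportions $p$. As there are no cycles, each stream puts at most $\delta$ on any link. Hence $S_{nj}^d\le\hat r_{nj}^d+\delta|\mathcal L|$. Each commodity uses at most one direction of a link, so the sum in (7) is at most $\tilde c_{ij}+\delta|\mathcal D||\mathcal L|$. ∎

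*Remark.* The threshold suggested in [1] for (7) uses the longest path length in place of $|\mathcal L|$. This is not always enough, because slack accumulates where routes merge. If $k$ sources feed a hub with one link to the destination, that link carries slack $(k+1)\delta$, although every path has two hops.

**Proposition 2.** Under Assumptions 1 and 2 and condition (7), every queue $Q_{nj}^d$ is stable.

*Proof.* See Appendix C. ∎

### C. Cross-layer policy

---

**Delay-Aware Cross-Layer Policy** [1]

- The first layer runs DTBP on counters with capacities $c-\epsilon$.
- The second layer forms the net link rates.
- The third layer admits the packets $X[t]$ and serves them by the regulated scheduler with capacities $c$.

---

As in the proofs of [1], the routes and the scheduler use the limiting net rates $\hat r$.

**Theorem 1** ([1, Theorem 1]). Let Assumptions 1 and 2 hold. Let $\delta>0$ satisfy (7), as every $\delta\le\min\epsilon_{ij}/(|\mathcal D||\mathcal L|)$ does. Then the policy, operated at the limiting rates, has loop-free routes, and all its queues and prices are stable. If $X_{\max}\ge\max_{s,d}x_s^{*d}$, then also
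$$U((1-\theta)x^*)-\frac BK\le U(x)\le U(x^*).\tag{8}$$
In particular, $U(x)\to U(x^*)$ and $x\to x^*$ along any sequence of such parameters with $K\to\infty$ and $\epsilon\to0$.

*Proof.* Loop-freeness is Proposition 1. Stability is Proposition 2 together with (3). The bounds (8) follow from Lemma 1(ii) and (iii), and they give $U(x)\to U(x^*)$. Finally, $x$ lies in the compact set of admission rates feasible for $c$. Every limit point maximizes $U$ on this set and hence equals $x^*$. ∎

*Remark.* Assumption 2(b) is used only to exclude cycles. One could modify the second layer to subtract the smallest rate around a cycle until no cycle remains. This preserves feasibility, so the same proof covers the modified policy without 2(b).

## V. Examples

The following examples explain two features of the setting. They are not needed for the proof. In both, the source $s$ admits exactly $X_{\max}$ packets per slot, which agrees with the rate control once $K$ is large.

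*Scenario 1 (running averages).* Take the path $\ell-s-d$ with $\tilde c=1$, $X_{\max}=1$ and zero initial prices. The pair $(P_s,P_\ell)$ takes the values $(0,0),(1,0),(1,1),(1,1),\dots$, so Assumption 2 holds. For $t\ge2$,
$$\hat R_{s\ell}[t]=1/t,\qquad \hat R_{sd}[t]=1-1/t,\qquad \hat R_{\ell s}[t]=0.$$
Splitting by $\hat R[t]$ would direct about $\ln T$ packets, in expectation, toward the dead end $\ell$ by time $T$. These packets must either accumulate or return along a loop. The theorem therefore fails if $\hat r$ is replaced literally by $\hat R[t]$.

*Scenario 2 (monotonicity).* Take a triangle $s,u,v$ and a path $s-w-d$. Let $\tilde c_{sw}=6$, let the other virtual capacities be $2$, and let $X_{\max}=2$. Started at $(16,6,5,2)$, the prices $(P_s,P_u,P_v,P_w)$ follow the orbit
$$(16,6,5,2)\to(8,6,9,6)\to(4,10,5,10)\to(16,6,5,2),$$
so Assumption 2(a) holds. Each of $\langle s,u\rangle$, $\langle u,v\rangle$ and $\langle v,s\rangle$ is used in two slots of the period and reversed in the third. All three have net rate $2/3$, and they form a loop. Thus Assumption 2(b) cannot be deleted from Theorem 1. The example does not settle whether 2(b) holds for equal virtual capacities and zero initial prices.

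## VI. Conclusion

We gave a short proof of the cross-layer theorem of [1], for limiting link rates and under its ergodicity and monotonicity assumptions. The token counters record exactly how far transmissions lag behind their nominal rates. Including them in the Lyapunov function reduces network stability to one slot of one queue. It would be useful to characterize the networks in which mean prices decrease along the net flow.

## Appendix

### A. Proof of Lemma 1

This is the drift-plus-penalty argument of [4], [6], included for completeness. Write $P=P[t]$. For $a,u,v\ge0$ we have $((a-u)^++v)^2\le a^2+u^2+v^2+2a(v-u)$. Applied to (1), this gives
$$\tfrac12\mathbb E_t\,\Delta\|P\|^2\le B+P\cdot\chi(P)-\mathbb E_t\big[P\cdot\operatorname{div}R[t]\big].$$
DTBP chooses $R[t]$ to maximize $P\cdot\operatorname{div}\rho=\sum\rho_{ij}^d(P_i^d-P_j^d)$ over link rates $\rho$ within the capacities $\tilde c$. It chooses $\chi(P)$ to maximize $KU(y)-P\cdot y$ over admission rates $y\le X_{\max}$. Hence, for all such $\rho$ and $y$ with $U(y)$ finite,
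$$\tfrac12\mathbb E_t\,\Delta\|P\|^2\le B+K\big(U(\chi(P))-U(y)\big)-P\cdot(\operatorname{div}\rho-y).\tag{9}$$

(i) For small $\eta>0$, let $\rho$ carry $2\eta$ from every node to every destination, and let $y=\eta$ on the source-destination pairs. Then $P\cdot(\operatorname{div}\rho-y)\ge\eta\|P\|$. Since $U(\chi(P))$ is bounded above, (2) follows. Taking expectations and summing gives (3).

(ii) Every $R[t]$ respects $\tilde c$, and (1) gives $X[t]-\operatorname{div}R[t]\le\Delta P$. Average over $t<T$ and use $\mathbb E\|P[T]\|=O(\sqrt T)$ to obtain $x\le\operatorname{div}r$.

(iii) The pair $(y,\rho)=(1-\theta)(x^*,r^*)$ is feasible for $\tilde c$, so with this choice the last term of (9) can be dropped. Averaging over $t<T$ and applying Jensen's inequality gives
$$U\Big(\frac1T\sum_{t<T}\mathbb E X[t]\Big)\ge U(y)-\frac BK-\frac{\|P[0]\|^2}{2KT}.$$
Let $T\to\infty$. ∎

### B. Proof of Lemma 2

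When $\|P[t]\|\ge2b/\eta$, Jensen's inequality and (2) give
$$\mathbb E_t\|P[t+1]\|\le\big(\|P[t]\|^2-\eta\|P[t]\|\big)^{1/2}\le\|P[t]\|-\eta/2.$$
By optional stopping, the chain started at $P$ enters the ball of radius $2b/\eta$ in mean time at most $2\|P\|/\eta$. Assumption 2(a) then yields $\mathbb E[\tau\mid P[0]=P]\le C(1+\|P\|)$. Since $\chi$ is bounded, the function
$$h(P)=\mathbb E\Big[\sum_{t<\tau}\big(\chi_n^d(P[t])-x_n^d\big)\Bigm|P[0]=P\Big]$$
has the required growth. A stationary mean equals the mean sum over a return cycle divided by the mean cycle length, so $h(o)=0$. Conditioning on the first step therefore gives
$$h(P)=\chi_n^d(P)-x_n^d+\mathbb E[h(P[1])\mid P[0]=P],$$
which is (4). ∎

### C. Proof of Proposition 2

*1) The tokens are bounded.* This observation is from [1]. Let $M$ be the sum of the at most $|\mathcal D|$ nonnegative counters on a link of capacity $c$. By (7), at most $c$ tokens arrive per slot. If $M>|\mathcal D|c$, some counter exceeds $c$, and $c$ tokens leave. Hence $M[t]\le\max\{M[0],(|\mathcal D|+1)c\}$ for all $t$.

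*2) The correction.* Fix $d$ and $\langle n,j\rangle\in\hat{\mathcal L}^d$. Write $Q,A,D,S,m,p,c$ for the quantities of this link, at time $t$ unless indicated. With $h$ from Lemma 2, put
$$H=p\Big(h(P)+\sum_km_{kn}^d\Big)-m .$$
The splitting rule gives $\mathbb E_tA=p\,\mathbb E_t[X_n^d+\sum_kD_{kn}^d]$. By (4), (6) and (5),
$$
\begin{aligned}
\mathbb E_t[A-D+\Delta H]
&=p\,\mathbb E_t\Big[X_n^d+\Delta h(P)+\sum_k\big(D_{kn}^d+\Delta m_{kn}^d\big)\Big]-\mathbb E_t[D+\Delta m]\\
&=p\Big(x_n^d+\sum_kS_{kn}^d\Big)-S=-\delta .
\end{aligned}\tag{10}
$$

*3) The drift.* Let $V=Q^2+2QH$. Then $V\ge-H^2$ and
$$\Delta V=2Q\,(\Delta Q+\Delta H)+\Delta Q\,\big(\Delta Q+2H[t+1]\big).$$
We have $\Delta Q=A-D+(D-Q)^+$ and $Q(D-Q)^+\le c^2$. By (10), the first term therefore has conditional mean at most $-2\delta Q+2c^2$.

For the second term, (6), (1), Step 1 and Lemma 2 give
$$|\Delta Q|\le C(1+\|X\|),\qquad |H[t+1]|\le C(1+\|P\|+\|X\|).$$
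Since $\mathbb E_t\|X\|^2\le\sigma^2$, it follows that
$$\mathbb E_t\,\Delta V\le-2\delta Q+C(1+\|P\|).$$
Both $Q$ and $H$ have finite second moments at every finite time, so we may take expectations and sum over $t<T$. Using $V[T]\ge-H[T]^2\ge-C(1+\|P[T]\|^2)$ and then (3), we obtain
$$2\delta\sum_{t<T}\mathbb E\,Q[t]\le V[0]+C\big(1+\mathbb E\|P[T]\|^2\big)+C\sum_{t<T}\big(1+\mathbb E\|P[t]\|\big)=O(T).\qquad∎$$

*Remark.* Token-based splitting is also allowed in [1]. It is covered whenever the cumulative difference between a queue's nominal share and its actual arrivals stays bounded. Adding this difference to $H$ restores (10), and the rest of the proof is unchanged.
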